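# Approximability trichotomy for assignment problems of fixed degree with closed classes of nonnegative costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the assignment of clients to servers, one-to-one or many-to-one, when the cost is a nonnegative multilinear form of fixed degree $d$ plus a nonnegative linear term. For $d=2$ these are the quadratic assignment and semi-assignment problems. We classify all classes of forms that are closed under deleting, duplicating and reweighting variables, and under limits. If a class contains arbitrarily large sunflowers, it is NP-hard to decide whether the optimum is zero. Otherwise both problems have a polynomial-time constant-factor approximation and a quasi-polynomial approximation scheme. Under the Exponential Time Hypothesis, a second forbidden pattern decides exactly when the scheme can be made polynomial. All algorithms are deterministic and allow arbitrary client–server pairs to be forbidden.

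**Keywords** Binary programming · Quadratic assignment · Approximation schemes · Perfect matchings

## 1 Introduction

Suppose that $N$ clients are to be placed on $M$ servers. The permitted client–server pairs are the edges of a bipartite graph $G$ with edge set $E$, $|E|=n$. Variable $x_e\in\{0,1\}$ indicates that edge $e$ is used. Each edge has a cost $c_e\ge0$, and each set $I$ of $d$ edges has a cost $a_I\ge0$, paid when all of them are used. The degree $d\ge2$ is fixed. The problem is:

$$\text{minimize}\quad F(x)=f(x)+\sum_{e\in E}c_ex_e,\qquad f(x)=\sum_{|I|=d}a_I\prod_{e\in I}x_e, \tag{1}$$

subject to:

$$\sum_{e\ni i}x_e=1\quad\text{for every client } i, \tag{2}$$

$$\sum_{e\ni j}x_e=1\quad\text{for every server } j. \tag{3}$$

We call (1)–(3) the *assignment problem* and (1)–(2) the *semi-assignment problem*, and assume that the constraints are feasible. For $d=2$ they are the quadratic assignment problem (QAP) and the quadratic semi-assignment problem (QSAP).

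The QAP has no constant-factor approximation unless P = NP [20], so much work has gone into finding tractable classes of costs [6, 8, 18]. Drwal [11] solved, for fixed $M$, the QSAP in which each server costs its load times its number of clients. Approximation results are known for functions of a fixed number of linear forms [19], for metric clustering [13, 16], and for metric QAP with special flow graphs [15]. Dense QAP on the complete bipartite graph has an additive scheme [3], and quadratic programs with few negative eigenvalues are treated in [10]. These are all sufficient conditions. Complete classifications are known for the exact solution of valued constraint problems, when the constraint language [21] or the constraint structure [7] is restricted.

Drwal's costs remain of the same kind when a client is removed, repeated, or has its demand changed. This suggests asking which classes of forms $f$ with such closure properties can be approximated at all. We answer this question in every fixed degree, for both problems. There are only two obstacles, one to finite approximation ratios and one to polynomial-time approximation schemes. The classes considered restrict $f$ alone. Conditions that also involve the grouping of variables by clients and servers, as in [18], are outside the classification.

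The proof has two main parts. First, we show that without the first obstacle $f$ is approximated, within a constant factor at any prescribed scale, by the minimum of polynomially many $d$th powers of linear forms. This is a weighted, higher-degree counterpart of the theorem of Balas and Yu [4] that graphs without large induced matchings have polynomially many maximal independent sets. It reduces the problem to a dense one, as rescaling does for metric costs in [12].

Second, we deal with constraint (3). The rounding of Arora, Frieze and Kaplan [3] leaves a few clients unmatched. When pairs are forbidden or expensive, matching the last client can destroy the whole solution. We show that every such failure exposes a cut crossed by only a constant number of edges of the optimal matching, and that this can happen only a constant number of times.

## 2 Main results

A *form* is a homogeneous multilinear polynomial with nonnegative real coefficients. A *minor* of $f$ is obtained by substituting $x_e=\sum_{u:\varphi(u)=e}\lambda_uy_u$, where $\varphi$ maps new variables to old ones and $\lambda_u\ge0$. This covers deleting, duplicating and reweighting variables, adding unused variables, and multiplying $f$ by a constant. A class $\mathcal C$ of forms of degree $d$ is *closed* if it contains all minors and all coefficientwise limits of its members.

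Members of $\mathcal C$ may have irrational coefficients, so we allow rounding. An *input form* is a rational form $f$ in $n$ variables with $f_0\le f\le(1+1/n)f_0$ coefficientwise for some $f_0\in\mathcal C$. The graph and the rational costs $c_e\ge0$ are arbitrary. Algorithms and constants may depend on $\mathcal C$. A PTAS is a polynomial-time $(1+\varepsilon)$-approximation for each fixed $\varepsilon>0$. For vectors we write $\ell(w)=\sum_e\ell_ew_e$ and $w^I=\prod_{e\in I}w_e$.

The first obstacle consists of the *sunflowers*

$$S_{p,t}=v_1\cdots v_{d-p}\sum_{s=1}^t y_{s1}\cdots y_{sp},\qquad 2\le p\le d .$$

A closed class is *sunflower-free* if for each $p$ it omits some $S_{p,t}$, and hence all larger ones.

For the second obstacle, call $\mathcal C$ *universal* if there are $\alpha,\beta\ge0$ and $0\le a<b$ such that $\mathcal C$ contains

$$v_1\cdots v_{d-2}\Big(\alpha\sum_{i<k}y_iy_k+\beta\sum_{i<k}z_iz_k+\sum_{i,k}P_{ik}y_iz_k\Big) \tag{4}$$

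for every matrix $P$ with entries in $\{a,b\}$.

The Exponential Time Hypothesis (ETH) states that 3-SAT formulas of size $s$ cannot be decided in time $2^{o(s)}$.

**Proposition 1** *Let $\mathcal C$ be closed. The following hold for both problems.*

*(a) If $\mathcal C$ is not sunflower-free, it is NP-hard to decide whether the optimum is zero.*

*(b) If $\mathcal C$ is universal and ETH holds, then for some $\varepsilon>0$ there is no $(1+\varepsilon)$-approximation in time $n^{(\log n)^{1-\kappa}}$ times a polynomial in the input length, for any $\kappa>0$.*

*Proof* We start with semi-assignment. For (a), take a 3-SAT formula with $t$ variables and a sunflower $S_{p,t}\in\mathcal C$. Each clause is a client whose three edges stand for its literals. Replace $y_{s1}$ by the sum of the edge variables that stand for the $s$th Boolean variable, and $y_{s2}$ by the sum of those that stand for its negation. Give each other variable of $S_{p,t}$ to a new client with one edge, which forces it to equal 1. The cost is zero exactly when no two chosen literals are complementary.

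For (b) we use free games. Two players receive independent uniform questions from sets $X$ and $Y$. Each answers separately, and a 0–1 predicate of the questions and answers decides whether they win. By [1, Theorem 6] and its proof, there is $\varepsilon_0>0$ with the following property. A formula of size $s$ can be turned, in time $2^{\tilde O(\sqrt s)}$, into a free game whose best winning probability is 1 if the formula is satisfiable and at most $1-\varepsilon_0$ otherwise.

Make each question a client with one edge per answer. In (4), let the $y_i$ be the first player's edge variables divided by $|X|$, and the $z_k$ the second player's divided by $|Y|$. Force the $v_j$ to 1. Put $P_{ik}=a$ for winning pairs and $P_{ik}=b$ for losing ones. Strategies with winning probability $\omega$ cost

$$\alpha\binom{|X|}2|X|^{-2}+\beta\binom{|Y|}2|Y|^{-2}+b-(b-a)\omega\ \le\ \alpha+\beta+b .$$

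For small $\varepsilon$ and large $n$, a $(1+\varepsilon)$-approximation of the rounded instance therefore decides the formula. The stated running time would give total time $2^{o(s)}$. If $\alpha,\beta,a,b$ are not all rational, try all bounded multiples of $n^{-2}$ in their place, stop each run at the time limit, and keep the best strategies. For large $n$, one of these polynomially many runs has a valid input form.

To obtain assignment instances, give each edge a private server. Then add dummy clients, adjacent to all servers and absent from the objective, until both sides have equal size. Missing edges may also be added with large linear costs. In (b), the rounding is done for the final value of $n$. □

These are the only obstacles.

**Theorem 1** *Let $\mathcal C$ be a closed sunflower-free class. Then the assignment and semi-assignment problems have deterministic algorithms giving:*

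*(i) a constant-factor approximation in polynomial time;*

*(ii) a $(1+\varepsilon)$-approximation in time $n^{O_\varepsilon(\log n)}$ times a polynomial in the input length;*

*(iii) a PTAS, if $\mathcal C$ is not universal.*

*For every fixed $M$, the semi-assignment problem has a PTAS even if $\mathcal C$ is universal.*

From now on $\mathcal C$ is closed and sunflower-free. Let $\mathcal C_p$ be the class of forms $g$ of degree $p$ with $v_1\cdots v_{d-p}\,g\in\mathcal C$. It is closed.

If $f\in\mathcal C$ and $|J|=d-p$, then the derivative $\partial_Jf$ belongs to $\mathcal C_p$. To see this, multiply the variables in $J$ by $\lambda$, divide $f$ by $\lambda^{|J|}$, and let $\lambda\to\infty$.

Write $T(u_1,\dots,u_d)=\partial_{u_1}\cdots\partial_{u_d}f$, so that $T(w,\dots,w)=d!\,f(w)$. A *unit* is a vector $u\ge0$ with $d$ nonzero coordinates and $f(u)\ge1$.

**Proposition 2** *There are an integer $t$ and a rational $\delta\in(0,1]$ with the following property. For every input form and all units $u_1,\dots,u_t$, not necessarily distinct, there are $s_1<\dots<s_d$ with $T(u_{s_1},\dots,u_{s_d})\ge\delta$.*

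*Proof* Choose $t_0$ with $S_{p,t_0}\notin\mathcal C$ for all $p$. Consider $g\in\mathcal C_p$ whose variables form $t_0$ blocks of size $p$. By closure under limits, there is $\delta_0\in(0,1)$, valid for all $p$, such that $g$ cannot have coefficient 1 on every block and at most $\delta_0$ on all other monomials. Dividing by $\gamma>0$ and scaling variables down, we obtain:

(∗) If every block has coefficient at least $\gamma$, some monomial meeting several blocks has coefficient greater than $\delta_0\gamma$.

Suppose first that $f\in\mathcal C$. Let $g$ be the minor with variables $y_{sq}$, $s\le t$, $q\le d$, where $y_{sq}$ is a copy of the $q$th variable in the support of $u_s$, weighted by its value in $u_s$. Each block $\{y_{s1},\dots,y_{sd}\}$ has coefficient at least 1.

A monomial meeting exactly $k$ blocks is *large* if its coefficient is at least $\delta_0^{k-1}$. Its *type* is the sequence $(Q_1,\dots,Q_k)$ of the sets of second indices that it uses in these blocks, in increasing order of blocks. If $t$ is large enough, Ramsey's theorem gives $t_0+d$ blocks on which being large depends only on the type. Keep only these blocks, and take a large type with maximum $k$.

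If $k<d$, some $Q_j$ has size $p\ge2$. Place $Q_1,\dots,Q_{j-1}$ in the first blocks, reserve the next $t_0$ blocks, and place $Q_{j+1},\dots,Q_k$ after them. Let $J$ be the set of placed variables. Apply (∗) with $\gamma=\delta_0^{k-1}$ to $\partial_Jg$, restricted to the copies of $Q_j$ in the reserved blocks. This gives a monomial of $g$ that meets more than $k$ blocks and has coefficient above $\delta_0^k$. It is large, a contradiction.

Thus $k=d$, which proves the claim with $\delta_0^{d-1}$. For an input form, apply this to $2f_0$ and use $f_0\le f\le2f_0$. Any positive rational $\delta\le\delta_0^{d-1}/2$ works. □

A vector $\ell\ge0$ is a *majorant* of $f$ if $a_I\le\ell^I$ for all $I$. In that case $f(w)\le\ell(w)^d$ for all $w\ge0$. Moreover,

$$\ell\text{ is a majorant}\iff \ell(u)\ge d\ \text{ for every unit }u. \tag{5}$$

The forward direction is the inequality of arithmetic and geometric means. Conversely, if $a_I>\ell^I$, take $u_e=1/(\ell_e+\sigma)$ for $e\in I$, with small $\sigma>0$.

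**Proposition 3** *There are an integer $C\ge1$ and a polynomial-time algorithm that, given an input form $f$, lists positive rational majorants with the following property. Every $x\in[0,1]^E$ with $f(x)\le1$ satisfies $\ell(x)\le C$ for some listed $\ell$.*

*Proof* Assume $f\ne0$, since otherwise $\mathbf 1/n$ suffices. We first prove an existence statement:

(∗∗) If $X\ge0$ and $f(X)\le A$, where $A\ge1$, some majorant has $\ell(X)$ bounded in terms of $A$ and $\mathcal C$ alone.

Let $w$ be a convex combination of units. Draw $t$ units independently according to its coefficients. By Proposition 2 and multilinearity,

$$\delta\le \mathbb E\sum_{s_1<\dots<s_d}T(u_{s_1},\dots,u_{s_d})=\binom td d!\,f(w)\le t^df(w).$$

Hence $f\ge\delta/t^d$ on the closure $D$ of $\operatorname{conv}(\text{units})+\mathbb R_+^E$. Define $\kappa>0$ by $\kappa^dA=\delta/(2t^d)$. Then $\kappa X\notin D$, so some linear function satisfies $\ell(\kappa X)<\inf_D\ell$. It is nonnegative because $D$ is upward closed. Scale it so that the infimum is $d$. By (5) it is a majorant, and $\ell(X)\le d/\kappa$. This proves (∗∗).

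For a sequence of units $u_1,\dots,u_k$, possibly empty, put

$$q_k=\frac{2d}{\delta}\Big(\frac{\mathbf 1}{n}+\nabla f(u_1+\dots+u_k)\Big).$$

The algorithm tries all sequences of fewer than $t$ units whose nonzero coordinates are integer powers of two not exceeding $n$. It lists $2q_k$ whenever this is a majorant. Each such coordinate is at least $1/(n^{d-1}\max_Ia_I)$, so there are polynomially many sequences.

Call a sequence of such units *admissible* if $q_{s-1}(u_s)<2d$ for all $s$. For $s_1<\dots<s_d$ an admissible sequence satisfies

$$T(u_{s_1},\dots,u_{s_d})\le\nabla f(u_1+\dots+u_{s_d-1})\cdot u_{s_d}<\delta .$$

By Proposition 2, its length is less than $t$.

Fix $x$. We grow an admissible sequence while keeping $f(X)\le A_k$, where $X=x+u_1+\dots+u_k$, $A_0=1$, and $A_k$ depends only on $k$ and $\mathcal C$. Admissibility gives $\mathbf 1(u_s)<n$. Together with monotonicity of $\nabla f$ and Euler's identity, this gives

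$$q_k(X)\le\frac{2d}\delta\,(t+dA_k).$$

By (∗∗), there are thus a constant $B_k$ and a majorant $\ell_0$ with $q_k(X)\le B_k$ and $\ell_0(X)\le2B_k$. Define

$$\ell_{i+1}=q_k+\ell_i/2 .$$

Then $\ell_i(X)\le2B_k$ for all $i$, and $\ell_i\to2q_k$. If every $\ell_i$ is a majorant, so is $2q_k$. It is listed and $2q_k(x)\le2B_k$, as required.

Otherwise let $\ell_{i+1}$ be the first that is not a majorant. By (5), some unit $u$ has $q_k(u)+\ell_i(u)/2<d$. Round its nonzero coordinates up to powers of two, obtaining $u_{k+1}$. Then $q_k(u_{k+1})<2d$, which also bounds its coordinates by $n$. So the longer sequence is admissible. Since $\ell_i$ is a majorant and $\ell_i(u_{k+1})<4d$,

$$f(X+u_{k+1})\le(2B_k+4d)^d=:A_{k+1}.$$

The sequence cannot reach length $t$. Hence any integer $C\ge2\max_{k<t}B_k$ works. □

We may assume that $F$ has integer coefficients. Fix an optimal solution $x$. All our algorithms try the powers of two $\tau$ from a value below $(C+1)^{-d}$ up to $2F(\mathbf 1)$, and all majorants $\ell$ listed for $f/\tau$. They return the best solution found. We analyze a run in which $\tau$ is the smallest tried value with $F(x)\le\tau$, and $\ell(x)\le C$.

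Define the *mass* vector $m=(\ell+c/\tau)/(C+1)$, so that $m(x)\le1$. A feasible solution $z$ of minimum mass can be found in polynomial time. It satisfies $\ell(z)+c(z)/\tau\le C+1$, and therefore

$$F(z)\le\tau\big(\ell(z)^d+c(z)/\tau\big)\le\tau(C+1)^d .$$

If $F(x)>0$, then $\tau\le2F(x)$. If $F(x)=0$, then $F(z)<1$, so $F(z)=0$. This proves Theorem 1(i).

For the approximation schemes, fix a rational $\eta\in(0,1/2]$ and put

$$H(w)=\frac{F(w)}{\tau(C+1)^d}+\eta\,m(w)=\sum_{|I|=d}b_Iw^I+\sum_eb_ew_e .$$

Then $b_I\le m^I$ and $\eta m_e\le b_e\le m_e$. In particular $H(x)\le2$. For $R\ge0$ and $w\ge0$ with $m(w)\le R+1$,

$$\eta m_e\le\partial_eH(w)\le(R+2)^dm_e,\qquad 0\le\partial_e\partial_{e'}H(w)\le(R+2)^dm_em_{e'} . \tag{6}$$

Put $W=3/\eta$ and $\Gamma=(W+2)^d$. Note that $H(w)\le3$ implies $m(w)\le W$. It remains to minimize $H$ up to an additive error $O(\eta)$.

We will estimate gradients of $H$ by sampling, as in [17]. Universality determines how many samples are needed. Let $\mathcal B$ be the set of symmetric, zero-diagonal coefficient matrices of those forms in $\mathcal C_2$ whose coefficients are at most 1.

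A matrix *$\gamma$-shatters* a set $U$ of columns if there are thresholds $\theta_u$ such that, for each $S\subseteq U$, some row is at least $\theta_u+\gamma$ on $S$ and at most $\theta_u-\gamma$ on $U\setminus S$. The counting step in the next proof is adapted from [2].

**Proposition 4** *If $\mathcal C$ is not universal, then for every $\gamma>0$ the sets that are $\gamma$-shattered by matrices in $\mathcal B$ have bounded size.*

*Proof* Suppose this fails for some $\gamma$. Fix an integer $k\ge1/\gamma$, take a matrix that $\gamma$-shatters $r$ columns, and round its entries down to multiples of $1/k$. Any two of the $2^r$ witnessing rows still differ by at least $\gamma$ in one of these columns.

A *box* is a subset $S$ of the $r$ columns, together with two rounded values $a_u\le b_u-\gamma$ for each $u\in S$. A set of rows *fills* the box if all $2^{|S|}$ choices of these values occur in it. Put $L=3r(k+1)^2$. We claim that any $L^j$ witnessing rows fill at least $2^j$ boxes.

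One row fills the empty box. Given $L^{j+1}$ rows, form at least $L^{j+1}/3$ disjoint pairs. At least $L^j$ pairs differ in the same column $u$ with the same two values, which are at least $\gamma$ apart. Their lower rows fill $2^j$ boxes, their upper rows fill $2^j$ boxes, and none of these boxes uses $u$. Each box counted twice gives a new filled box when $u$ is added. This proves the claim.

At least $2^{\lfloor r/\log_2L\rfloor}$ boxes are thus filled, whereas at most $L^D$ boxes have at most $D$ columns. As $r\to\infty$, we get arbitrarily large filled boxes. By the pigeonhole principle and Ramsey's theorem, we may assume that all pairs $(a_u,b_u)$ equal one pair $(a,b)$, and that all rounded entries between distinct indices of $S$ equal one value $\beta$.

For a large $h$, index $k2^h$ columns of $S$ by $(\sigma,j)\in\{a,b\}^h\times\{1,\dots,k\}$. Choose $h$ rows so that the $i$th has entry $\sigma_i$ in column $(\sigma,j)$. By Ramsey's theorem, $k$ of them have all mutual rounded entries equal to one value $\alpha$. Every $P\in\{a,b\}^{k\times k}$ appears in these rows and $k$ distinct columns of $S$. So every form (4) of this size is within $1/k$ of a member of $\mathcal C$.

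Let $k\to\infty$ along a subsequence on which $(\alpha,\beta,a,b)$ converges. In the limit $b-a\ge\gamma$. Closure under minors and limits shows that $\mathcal C$ is universal, a contradiction. □

We use the following form of the uniform convergence theorem of [2]. Consider a family of matrices with entries in $[0,1]$ whose $\gamma$-shattered sets have bounded size for every $\gamma>0$. Let $\hat\pi$ be the empirical distribution of $k$ independent samples from a distribution $\pi$ on the columns. Then $\mathbb E\|B(\pi-\hat\pi)\|_\infty\to0$ as $k\to\infty$, uniformly over $\pi$ and all matrices $B$ in the family.

In higher degree it is enough to control two-dimensional slices. This idea also appears in high-arity learning theory [9].

**Proposition 5** *For fixed $\gamma>0$, one can list $n^{O(\log n)}$ vectors, in polynomial time per vector, with the following property. For every $w\ge0$ with $m(w)\le W$, some listed $g$ satisfies $|g_e-\partial_eH(w)|\le\gamma m_e$ for all $e$. If $\mathcal C$ is not universal, $n^{O(1)}$ vectors suffice.*

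*Proof* Put $\pi_e=m_ew_e/W$, and give the remaining probability to a dummy index. Let $\hat T(e_1,\dots,e_d)=b_I/m^I$ if the arguments form a set $I$ of $d$ distinct edges, and $0$ otherwise. Extend $\hat T$ multilinearly. Its entries lie in $[0,1]$, and

$$\partial_eH(w)=b_e+m_e\frac{W^{d-1}}{(d-1)!}\,\hat T(e,\pi,\dots,\pi). \tag{7}$$

List the vectors obtained from (7) by replacing the copies of $\pi$ with arbitrary empirical distributions $\pi_2,\dots,\pi_d$ of $k$ points each. There are at most $(n+1)^{k(d-1)}$ of them.

Draw these distributions independently from $\pi$, and make the replacements one at a time. The largest change of $\hat T(e,\cdot,\dots,\cdot)$ in step $j$ is at most an average of terms $\|B(\pi-\pi_j)\|_\infty$. Here $B$ ranges over the matrices obtained by fixing $d-2$ arguments of $\hat T$, and the averaging weights are independent of $\pi_j$. By Hoeffding's inequality and a union bound, each term has expectation $O(\sqrt{\log(n+1)/k})$. So $k=O(\log n)$ suffices.

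Each $B$ is entrywise within $1/n$ of a member of $\mathcal B$. If $\mathcal C$ is not universal, Proposition 4 and uniform convergence bound the expectation by $2/n$ plus a quantity tending to zero with $k$. A constant $k$ then suffices for large $n$, and the first estimate covers bounded $n$. □

The next step is a Frank–Wolfe iteration [14] that starts at the unknown optimum and gradually replaces it by known solutions.

**Proposition 6** *There is a constant $K$ with the following property. Given a spanning subgraph $G'$ of $G$ that contains $x$, one can find feasible solutions $z_1,\dots,z_K$ in $G'$ whose average $\bar z$ satisfies $H(\bar z)\le H(x)+\eta$. The time is polynomial in the input length and the length of the list in Proposition 5.*

*Proof* Take $\gamma=\eta^2/(8\Gamma)$. For each listed $g$, compute a feasible solution in $G'$ minimizing $g$. Among all $K$-tuples of these solutions, return one whose average has the least value of $H$.

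Let $w\ge0$ and $m(w)\le W$. By (6), some listed $g$ approximates each coordinate of $\nabla H(w)$ with relative error at most $\gamma/\eta$. Its minimizer $z$ satisfies $\nabla H(w)\cdot z\le(1+4\gamma/\eta)\nabla H(w)\cdot x$. As $\nabla H(w)\cdot x\le\Gamma$,

$$\nabla H(w)\cdot(z-x)\le\eta/2 . \tag{8}$$

By (6) and (8), $\eta\,m(z)\le\Gamma+1$. Hence $m(z)+m(x)\le\Lambda:=(\Gamma+2)/\eta$.

Put $K=\lceil\Gamma\Lambda^2/\eta\rceil$ and $w_0=x$. Suppose that $H(w_{s-1})\le H(x)+(s-1)\eta/K$, where $s\le K$. This is at most 3, so $m(w_{s-1})\le W$. Choose $z_s$ by (8) for $w=w_{s-1}$, and set $w_s=w_{s-1}+(z_s-x)/K$. The segment between these two points is nonnegative and has mass at most $W+1$. Taylor's formula gives

$$H(w_s)-H(w_{s-1})\le\frac{\eta}{2K}+\frac{\Gamma\Lambda^2}{2K^2}\le\frac\eta K .$$

Finally, $w_K$ is the average of $z_1,\dots,z_K$. □

For semi-assignment, $\bar z$ can be rounded client by client. For assignment we need two more steps. The first is a weighted, deterministic version of the merging procedure of [3]. Put

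$$W'=KW,\qquad \Gamma'=(W'+2)^d,\qquad \mu=\frac{\eta}{K\Gamma'W'},\qquad h=\frac{2KW'}{\mu}.$$

**Proposition 7** *Let $z_1,\dots,z_K$ be perfect matchings with $H(\bar z)\le3$. In polynomial time one can find a matching $z$ in their union that contains all their common edges, leaves at most $h$ clients unmatched, and satisfies $m(z)\le W'$ and $H(z)\le H(\bar z)+\eta$.*

*Proof* The union has mass at most $Km(\bar z)\le W'$. All vectors below lie in $[0,1]^E$ and are supported on this union, so (6) applies with $R=W'$.

Start with $z=z_1$. At stage $s=1,\dots,K-1$, the current vector is $(sz+z_{s+1}+\dots+z_K)/K$. The symmetric difference of $z$ and $z_{s+1}$ consists of paths and cycles. In each component of mass above $\mu$, delete one edge if it is a cycle. Then scan the path, deleting every edge that would bring the current piece above mass $\mu$. In total at most $2W'/\mu$ edges are deleted from the two matchings, and $H$ does not increase.

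On each remaining component $Q$, the two matchings contribute the weights $(1-\theta)(s+1)/K$ and $\theta(s+1)/K$, with $\theta=1/(s+1)$. One component at a time, move $\theta$ to whichever of 0 and 1 gives the smaller $H$. The second derivative in $\theta$ has absolute value at most $\Gamma'm(Q)^2$, which also bounds the increase. As $m(Q)\le\mu$, the stage increases $H$ by at most $\Gamma'\mu W'=\eta/K$.

The chosen edges and the common edges form the new matching $z$. It covers every client covered by both trimmed matchings. So each stage adds at most $2W'/\mu$ unmatched clients. □

The second step completes the matching or breaks the graph apart. Put $\rho=\eta/(5h\Gamma')$. For a subgraph $G'$ containing $x$, let

$$\Phi(G')=\sum_{Q\text{ component of }G'}m(x\cap Q)^2\in[0,1].$$

To *pin* an edge means to delete all other edges that share an endpoint with it.

**Proposition 8** *Let $G'$ contain the perfect matching $x$. Let $z$ be a matching in $G'$ that leaves client $i$ unmatched, and suppose that every edge of $G'$ outside $z$ has mass at most $\rho$. Without knowing $x$, one can find in polynomial time either*

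*(a) an augmenting path from $i$ whose edges outside $z$ have total mass at most $5\rho$, or*

*(b) a list of $n^{O(1/\rho)}$ spanning subgraphs of $G'$, one of which contains $x$ and has $\Phi\le\Phi(G')-2\rho^2$.*

*Proof* Direct each edge $e\notin z$ from client to server, with length $m_e$. Direct each edge of $z$ from server to client, with length 0. If an unmatched server is within distance $5\rho$ of $i$, a shortest path to it gives (a).

Otherwise, for $0\le r\le5\rho$, let $V_r$ be the set of vertices within distance $r$ of $i$. The two ends of an edge of $z$ have equal distance, and no other unmatched client is reachable. So $V_r$ consists of $i$ and both ends of some edges of $z$. It has exactly one more client than servers.

An edge *leaves* $V_r$ if only its client lies in $V_r$, and *enters* $V_r$ if only its server does. Since $x$ is perfect, some number $\nu(r)\ge1$ of its edges leave $V_r$, and exactly $\nu(r)-1$ enter.

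A leaving edge $e$ is not in $z$, so the distance of its server exceeds that of its client by at most $m_e\le\rho$. The radii at which it leaves therefore form an interval of length at most $m_e$. Consequently

$$\int_0^{5\rho}\nu(r)\,dr\le m(x)\le1 .$$

Choose $r^*\in[2\rho,3\rho]$ with $\nu(r^*)\le1/\rho$. At most $2/\rho$ edges of $x$ cross the boundary of $V_{r^*}$.

The list is formed as follows. For each distinct set $V_r$ and each matching $Y$ of at most $2/\rho$ edges crossing its boundary, delete the other crossing edges and pin those of $Y$. Let $G''$ be the subgraph obtained from $V_{r^*}$ and the crossing edges of $x$. It contains $x$. Every edge of $G''$ that crosses the boundary is a component by itself.

Let $x'$ consist of the edges of $x$ that leave at some radius in $[0,\rho]$, and $x''$ of those that leave at some radius in $[4\rho,5\rho]$. Since $\nu\ge1$ throughout, both sets have mass at least $\rho$. Both lie in the component of $i$ in $G'$.

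The ends of edges in $x'$ have distance at most $2\rho$, and the ends of edges in $x''$ have distance greater than $3\rho$. Thus no component of $G''$ meets both sets, and $\Phi$ drops by at least $2\,m(x')\,m(x'')\ge2\rho^2$. □

Algorithm 1 combines these steps.

---

**Algorithm 1** Procedure for finding a nearly optimal perfect matching.

**Require:** graph $G$, masses $m$, objective $H$

**Ensure:** the recorded perfect matching with the least value of $H$

```
 1: for each matching Y of at most 1/ρ edges, all of mass above ρ, do
 2:     G' ← G with Y pinned and all other edges of mass above ρ deleted
 3:     SOLVE(G', 0)

 4: function SOLVE(G', depth)
 5:     if depth > 1/ρ² or G' has no perfect matching then return
 6:     compute z_1, ..., z_K in G' by Proposition 6
 7:     merge them into z by Proposition 7
 8:     while z leaves a client i unmatched do
 9:         if Proposition 8 gives a path then
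10:             augment z along it
11:         else
12:             call SOLVE(G'', depth + 1) for each listed subgraph G''
13:             return
14:     record z
```

---

**Proposition 9** *Algorithm 1 returns a perfect matching $z^*$ with $H(z^*)\le H(x)+3\eta$. For fixed $\eta$, its running time is polynomial in the input length and the length of the list in Proposition 5.*

*Proof* The recursion has constant depth and polynomial branching, which gives the time bound.

Consider the branch in which $Y$ is the set of edges of $x$ of mass above $\rho$, and each recursive call uses the subgraph promised by Proposition 8(b). Every graph on this branch contains $x$. Its edges of mass above $\rho$ are isolated. They therefore belong to all of $z_1,\dots,z_K$ and to $z$, and augmentations do not affect them. So Proposition 8 always applies.

Each recursive call lowers $\Phi$ by at least $2\rho^2$. The branch must therefore record a matching before reaching the depth limit.

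In that last call, line 7 produces $z$ with $H(z)\le H(x)+2\eta$. At most $h$ augmentations follow, adding edges of total mass at most $5h\rho=\eta/\Gamma'$. Removing edges cannot increase $H$. By (6), the added edges increase it by at most $\eta$. □

*Proof of Theorem 1* Part (i) was proved after Proposition 3. For assignment, use Proposition 9.

For semi-assignment, apply Proposition 6 to $G$ and let the clients choose edges independently according to $\bar z$. Monomials containing two edges of one client vanish. Every other monomial has expectation equal to its value at $\bar z$. The method of conditional expectations gives a solution $z^*$ with $H(z^*)\le H(\bar z)\le H(x)+\eta$. For both problems, Proposition 5 gives the running times in (ii) and (iii).

Now consider semi-assignment with fixed $M$. Let $\mu_i$ be the least mass of an edge at client $i$, so that $\sum_i\mu_i\le1$. Delete the edges at $i$ of mass above $\mu_i/\eta$. The remaining edges have total mass at most $M/\eta$.

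In $x$, move each client that lost its edge to its lightest edge. The new edges have total mass at most $\eta$. The resulting solution $\tilde x$ has $m(\tilde x)\le1$ and, by (6), $H(\tilde x)\le H(x)+3^d\eta$.

For a single coordinate $e$, each replacement in the proof of Proposition 5 has expected error at most $1/\sqrt k$. Summing over the remaining edges, some listed $g$ satisfies

$$\sum_e|g_e-\partial_eH(w)|\le\frac{MW^{d-1}}{\eta\sqrt k}.$$

For a constant $k$ this is at most $\eta/2$. The minimizer of $g$ then satisfies (8) with $\tilde x$ in place of $x$. The rest of the proof of Proposition 6 and the rounding are unchanged.

In all cases $H(z^*)\le H(x)+(3^d+3)\eta$, and hence

$$F(z^*)\le F(x)+(3^d+4)\,\eta\,\tau(C+1)^d .$$

Given a rational $\varepsilon\in(0,1)$, choose $\eta$ so that the last term is $\varepsilon\tau/2$. If $F(x)>0$, this is at most $\varepsilon F(x)$. If $F(x)=0$, it is less than 1, so $F(z^*)=0$. □

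As an example, let $G$ be a cycle with $2N$ edges, and let $f$ count the pairs of used edges that belong to the same one of its two perfect matchings. Both feasible solutions cost about $N^2/2$. A matching that follows each of them along half of the cycle leaves one client unmatched and costs only about $N^2/4$. So no rounding of the average of the two solutions can preserve its cost. Once Algorithm 1 pins an edge, only one perfect matching remains and this misleading average is no longer available.

## 3 Applications

To place a class in the classification, one only has to test the two obstacles. The first application needs no bound on the rank of the cost matrix.

**Corollary 1** *Both problems have a deterministic PTAS, with arbitrary forbidden pairs and nonnegative linear costs, when the nonlinear cost is*

*(a) $x^{\mathsf T}Ax$, where $A$ is symmetric, nonnegative, and has at most $r$ positive eigenvalues, for fixed $r$; or*

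*(b) a multilinear Lorentzian polynomial of fixed degree.*

*Proof* (a) Move the diagonal into the linear term. This subtracts a positive semidefinite matrix, so the number of positive eigenvalues does not grow. Minors and limits do not increase this number either, so we obtain a closed class. It omits $S_{2,r+1}$, which has $r+1$ positive eigenvalues.

In (4), let $P$ equal $b$ on $r+2$ diagonal blocks of size $s\times s$, and $a$ elsewhere. Take $y=z$ constant on the blocks, with values $\xi_1,\dots,\xi_{r+2}$ summing to zero. The form equals

$$\big(s^2(b-a)-s(\alpha+\beta)/2\big)\|\xi\|_2^2 .$$

For large $s$ it is positive definite on a space of dimension $r+1$. So the class is not universal.

(b) By [5], Lorentzian polynomials are closed under nonnegative linear substitutions, derivatives and limits. Quadratic ones have at most one positive eigenvalue, which excludes universality as in (a). The support of a nonzero multilinear one is the set of bases of a matroid, which excludes $S_{p,2}$. □

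The objective of [11] is a sum of $M$ products of two nonnegative linear forms. It therefore satisfies (a) with $r=M$, even for unrelated processing times.

The second application lies in the middle case of the trichotomy.

**Corollary 2** *Consider the Koopmans–Beckmann QAP with cost $\sum A_{ik}D_{jl}x_{ij}x_{kl}+c(x)$. Suppose that $D$ is a metric, $c\ge0$, and $A$ is a sum of $r$ nonnegative matrices of rank one, for fixed $r$. This problem has a polynomial-time constant-factor approximation and a quasi-polynomial approximation scheme. Under ETH it has no PTAS, even for $r=1$.*

*Proof* Any six points $j_1,j_2,j_3,l_1,l_2,l_3$ satisfy

$$\prod_{s=1}^3D(j_s,l_s)\le48^3\sum_{\sigma\ne\mathrm{id}}\ \prod_{s=1}^3D(j_s,l_{\sigma(s)}), \tag{9}$$

where $\sigma$ ranges over permutations. To see this, let $\chi=\sum_v\theta_vD(\cdot,v)$, summed over the six points, with independent uniform $\theta_v\in[0,1]$. This function is 6-Lipschitz. For each $s$, the probability that $|\chi(j_s)-\chi(l_s)|<D(j_s,l_s)/8$ is at most $1/4$, so some choice avoids all three events. The matrix $(\chi(j_s)-\chi(l_{s'}))$ has rank at most 2. Expanding its zero determinant gives (9).

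The coefficient of two edges $e,e'$ at servers $j,l$ has the shape $D(j,l)\sum_{q=1}^{2r}\phi_q(e)\psi_q(e')$, with $\phi_q,\psi_q\ge0$. Minors preserve this shape. Suppose that $S_{2,4r+1}$ were a limit of such forms. In a close approximation, each of its $4r+1$ monomials has a summand of value at least $1/(4r)$, and three of them use the same $q$.

This gives a $3\times3$ submatrix of $D$ whose rows and columns can be scaled to make the diagonal lie in $[1/(4r),2]$ and the other entries arbitrarily small. Scaling multiplies all products in (9) by the same factor, so this is impossible. The closure of the class is thus sunflower-free, and Theorem 1 applies.

For the lower bound, use the assignment instances of Proposition 1(b) with $\alpha=\beta=a=1$ and $b=2$. These numbers define a metric on the private servers. The client weights $1/|X|$, $1/|Y|$ and 0 define a flow matrix of rank one. □

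## 4 Conclusions

For closed classes of nonnegative costs of fixed degree, assignment and semi-assignment obey the same approximability trichotomy. Unless P = NP, sunflowers are the only obstacle to a constant factor and to a finite ratio of any kind in polynomial time. Under ETH, the two-valued forms (4) are the only further obstacle to a PTAS. In particular, the one-to-one constraint never changes the case to which a class belongs.

The constants come from Ramsey's theorem and compactness, and the exponents are large, so the algorithms are not proposed for practical use. The classification does not determine the best constant ratio for a universal class, or which classes allow exact algorithms or fully polynomial schemes. Another open question is whether Proposition 8 extends to nonbipartite matchings or to matroid intersection.

## References

1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. In: Proceedings of CCC (2014). arXiv:1401.6848
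2. Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D.: Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM **44**(4), 615–631 (1997)
3. Arora, S., Frieze, A., Kaplan, H.: A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. Math. Program. **92**, 1–36 (2002)
4. Balas, E., Yu, C.S.: On graphs with polynomially solvable maximum-weight clique problem. Networks **19**, 247–253 (1989)
5. Brändén, P., Huh, J.: Lorentzian polynomials. Ann. Math. **192**(3), 821–891 (2020)
6. Burkard, R., Çela, E., Pardalos, P., Pitsoulis, L.: The quadratic assignment problem. In: Handbook of Combinatorial Optimization. Kluwer (1998)
7. Carbonnel, C., Romero, M., Živný, S.: The complexity of general-valued CSPs seen from the other side. In: Proceedings of FOCS (2018)
8. Çela, E., Deineko, V., Woeginger, G.: Well-solvable cases of the QAP with block-structured matrices. Discrete Appl. Math. **186**, 56–65 (2015)
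9. Coregliano, L., Malliaris, M.: High-arity PAC learning via exchangeability. Preprint (2024)
10. Del Pia, A.: Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026)
11. Drwal, M.: Algorithm for quadratic semi-assignment problem with partition size coefficients. Optim. Lett. **8**, 1183–1190 (2014)
12. Fernandez de la Vega, W., Kannan, R., Karpinski, M., Vempala, S.: Tensor decomposition and approximation schemes for constraint satisfaction problems. In: Proceedings of STOC (2005)
13. Fernandez de la Vega, W., Karpinski, M., Kenyon, C., Rabani, Y.: Approximation schemes for clustering problems. In: Proceedings of STOC (2003)
14. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
15. Hassin, R., Levin, A., Sviridenko, M.: Approximating the minimum quadratic assignment problems. ACM Trans. Algorithms **6**(1) (2009)
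16. Karthik C.S., Lee, E., Rabani, Y., Schwiegelshohn, C., Zhou, S.: A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148 (2026)
17. Lipton, R., Markakis, E., Mehta, A.: Playing large games using simple strategies. In: Proceedings of EC (2003)
18. Malucelli, F.: A polynomially solvable class of quadratic semi-assignment problems. Eur. J. Oper. Res. **91**(3), 619–622 (1996)
19. Papadimitriou, C., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of FOCS (2000)
20. Sahni, S., Gonzalez, T.: P-complete approximation problems. J. ACM **23**(3), 555–565 (1976)
21. Thapper, J., Živný, S.: The complexity of finite-valued CSPs. J. ACM **63**(4) (2016)
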